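# The Sample Complexity of Trajectory Safety: Quadratic With a Finite Horizon, Nearly Quartic With Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn a constrained MDP whose $m$ expected future costs must be non-positive *after every trajectory*. The learner knows the rewards and costs, queries a generative model, and is promised that a safe policy exists. It must return an $\epsilon$-optimal policy that violates no constraint by more than $\epsilon$.

With $S$ states, $A$ actions, and time-inhomogeneous transitions over a horizon $H$, we show that $\tilde O(SAH^4/\epsilon^2)$ queries suffice, with $m$ entering only through a logarithm. This is the minimax rate of *unconstrained* MDPs.

Discounting changes the answer. Let $\gamma\ge1/2$, $H=1/(1-\gamma)$, $\epsilon\le\sqrt H$, and $d=\min\{m,S,H^2/\epsilon^2\}$. Then $\tilde O(SAH^3d/\epsilon^2)$ queries suffice. For every $\eta>0$, at least $SAH^3d^{1-\eta}/\epsilon^2$ are necessary, provided that $A\ge4$ and $d$ exceeds an $\eta$-dependent power of $\log_2A$. With many states and constraints, the exponent of $1/\epsilon$ is therefore four. The reason is that trajectory constraints can force every approximately safe policy to maintain a self-correcting memory. Our upper bounds concern samples only, not running time.

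## 1 Introduction

A classical constrained MDP (CMDP) bounds expected costs from the initial state [Altman, 1999]. Bernasconi et al. [2026] proposed *trajectory safety*, which bounds them after every partial trajectory, and Gan and Mandal [2026] studied a discounted counterpart. Both works assume known transitions, and the former leaves the sample complexity open. For a classical CMDP with one constraint, approximate feasibility is no harder to learn than an ordinary MDP [Vaswani et al., 2022]. We ask whether the stronger guarantee is also free.

A toy example shows what is at stake. A machine has many operating modes, each with an unknown rate of wear, and past commitments dictate how the modes must be combined. Predicting the wear of one combination is a one-dimensional problem. A trajectory-safe controller must be right about *every* combination that some history can dictate, however unlikely that history is. The cost of learning thus depends on how much information the constraints can force a policy to carry.

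### 1.1 Original Contributions

We work with a generative model, known rewards and costs, and instances that admit a safe policy. No Slater condition is needed.

In the finite-horizon model of Bernasconi et al. [2026], trajectory safety is statistically free. The minimax sample complexity is $\tilde\Theta(SAH^4/\epsilon^2)$, even with $2^H$ constraints (Theorem 5.1 and Proposition 5.2, the latter for $S\ge3$, $A\ge4$, $H\ge2$, $\epsilon\le H/1000$).

Our main result is that this fails under discounting. For $\gamma\ge1/2$ and $\epsilon\le\sqrt H$, the unconstrained rate $SAH^3/\epsilon^2$ is multiplied by
$$d=\min\{m,\;S,\;H^2/\epsilon^2\},$$
up to logarithms and a factor $d^{\eta}$, for any fixed $\eta>0$ (Theorems 6.1 and 6.5). The lower bound needs $A\ge4$ and $d\ge(\log_2A)^{C(\eta)}$. When $m,S\ge H^2/\epsilon^2$, the rate is essentially $SAH^5/\epsilon^4$. This already happens for $\gamma=1/2$, zero rewards, and instances of size polynomial in $1/\epsilon$.

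Our learners take exponential time or more. With arbitrarily many constraints, even planning is NP-hard [Bernasconi et al., 2026]. We leave open the factor $d^\eta$ and the discounted rate for $\epsilon>\sqrt H$.

### 1.2 Related Works

Azar et al. [2013] established the rate $SAH^3/\epsilon^2$ for discounted MDPs, and Vaswani et al. [2022] extended it to one constraint at the initial state. Planning with a constraint at every history was also studied by Zhang et al. [2022]. We know of no earlier sample complexity bound for many trajectory constraints.

We use several known ideas. Our planner follows the value-set recursion of Bernasconi et al. [2026], and its dual uses the increasing multipliers of Marcet and Marimon [2019]. The discounted learner eliminates unsupported values, as in Abreu et al. [1990] and Gan and Mandal [2026]. The lower bound uses local linear relaxations of codes [Feldman et al., 2005] and bounded representations in the style of Kashin [1977].

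**Relationship to Adaptive Data Analysis.** A planner asks questions that depend on the data. Differential privacy answers many such questions to accuracy $\alpha$ with order $\alpha^{-3}$ samples [Bassily et al., 2016], which is optimal for sample-accurate mechanisms [Lyu and Talwar, 2024]. Gribelyuk et al. [2026] answer $k$ queries with $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples, using a hierarchy of reweighted blocks in which corrections become rarer toward the top. Lemma 4.1 has the same architecture. We prove the multi-source, log-likelihood version that we need by a description-length argument, as in Dwork et al. [2015].

## 2 Learning CMDPs With Trajectory Safety

### 2.1 The Two Models

A CMDP has state set $\mathcal S$, action set $\mathcal A$, initial distribution $\beta$, rewards $r\in[0,1]$, and $m\ge1$ costs in $[-1,1]$. We write $c=(-r,c_1,\dots,c_m)$, with coordinates $0,\dots,m$.

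In the *finite-horizon* model, the transitions $p_h$ and the vectors $c_h$ depend on the step $h\in[H]$. In the *discounted* model they do not, the discount is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$.

A trajectory is any sequence $\tau=(s_1,a_1,\dots,s_h)$, possibly of probability zero. A policy $\pi$ maps trajectories to action distributions. The vector $C^\pi(\tau)$ is the expected sum of $c$ from the last state of $\tau$ onward, discounted from that step in the second model. We let $V^\pi=-\sum_s\beta(s)C_0^\pi((s))$.

We write $\mu f=\sum_x\mu(x)f(x)$. Vector inequalities and the addition of scalars are coordinatewise. Unless stated otherwise, $\tilde O$ hides polylogarithmic factors in $S,A,H,m,1/\epsilon,1/\delta$.

### 2.2 Safety and Correct Learners

**Definition 2.1.** A policy is *$\epsilon$-safe* if $C_i^\pi(\tau)\le\epsilon$ for all $i\in[m]$ and all $\tau$. It is *safe* if it is $0$-safe.

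We assume that a safe policy exists, and let $\mathrm{OPT}$ be the supremum of $V^\pi$ over safe policies. A *source* is a triple $(h,s,a)$ in the first model and a pair $(s,a)$ in the second. A query to a source returns an independent next state. Learners know everything except the transitions and make a fixed number of possibly adaptive queries.

**Definition 2.2.** A learner is *$(\epsilon,\delta)$-correct* if, on every instance, with probability at least $1-\delta$ it returns an $\epsilon$-safe policy with $V^\pi\ge\mathrm{OPT}-\epsilon$.

**Remark 2.3.** A strategy with a private random state induces a policy. Track the posterior of the private state given the trajectory, skipping the conditioning after an action of probability zero. This posterior does not involve the transitions, and $C^\pi(\tau)$ is the posterior average of the strategy's values.

## 3 The Two Obstacles to Learning Safe Policies

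**Many Data-Dependent Predictions.** A policy computed from an estimated model makes a prediction for every trajectory and constraint, and all of them depend on the data. Making every conceivable prediction accurate costs a factor $S$. We instead build a model that passes only the tests generated by planning in that same model.

**Growing Multipliers.** The estimated problem must also remain feasible and nearly as rewarding as the true one. A certificate to the contrary has multipliers that can grow at every step. We show that one fixed relaxation of the constraints pays for the statistical error of all this growth.

## 4 Planning in a Learned Model

### 4.1 A Model That Withstands Its Own Bets

Let $U$ be the set of sources and $X=U\times\mathcal S$. A *model* $q=(q_u)_{u\in U}$ consists of distributions with full support. A *bet* at $u$ is a function $f:\mathcal S\to[-\frac12,\frac12]$ with $q_uf=0$. Its *gain* is $p_u\log(1+f)$. A *test* $f:X\to[-\frac12,\frac12]$ places a bet, possibly zero, at every source, and its gain is the sum of their gains.

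Suppose that each model $q$ comes with a known list $\mathcal B(q)$ of at most $J$ tests. The dependence on $q$ is arbitrary. Given $b,\delta\in(0,\frac12]$, let $\ell\ge2$ be the least integer with $960\ell^5|X|^2/b\le2^{\ell-1}$, and set
$$\nu=\frac1{4\ell^2},\quad \eta=\frac1{20\ell},\quad \xi=\frac b{40\ell^2},\quad \kappa=\frac{\xi}{4\ell|X|},\quad n=\Big\lceil\frac{4\ell}{\nu\xi}\log\frac{4\ell^2J}\delta\Big\rceil .$$
For $y\le\ell$, let $\psi(y)=-\nu^{-1}\log(2-e^{\nu y})$.

**Algorithm 1 (Fit a Model).**

1. Draw $\ell$ blocks of $n$ samples per source, with empirical kernels $\hat p_1,\dots,\hat p_\ell$. View these as measures on $X$, and set $\hat p_0=0$.
2. For each level $i=0,\dots,\ell-1$, initialize $g_i=0\in\mathbb R^X$ and define
$$\mathcal D_i(g)=\hat p_{i+1}g-\hat p_i\psi(g)-\kappa\textstyle\sum_{x}(e^{g(x)}-1).$$
3. Let $W_i=\prod_{j>i}\psi'(g_j)$. Let $q$ be $\sum_ie^{g_i}W_i$, normalized at each source. For $f\in\mathcal B(q)$, let $d_i^f=W_i\,(\eta f-4(i+1)\eta^2f^2)$.
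4. If $\mathcal D_i(g_i+d_i^f)\ge\mathcal D_i(g_i)+\xi$ for some $(i,f)$, take the smallest such $i$ and then the first such $f$. Add $d_i^f$ to $g_i$ and go to Step 3. Otherwise return $q$.

**Lemma 4.1.** *Algorithm 1 terminates and uses $O(\ell^6b^{-1}\log(\ell J/\delta))$ samples per source, where $\ell=O(\log(|X|/b))$. With probability at least $1-\delta$, every test in $\mathcal B(q)$ for the returned $q$ has gain at most $b$.*

### 4.2 Planning With Certificates

Consider a $T$-step problem with vectors $c_k$ and nonempty terminal polytopes $P(s)\subset\mathbb R^{1+m}$. Assume that
$$\textstyle\sum_k\max_{s,a}\|c_k(s,a)\|_\infty+\max_{s,\,w\in P(s)}\|w\|_\infty\le B.$$
A *plan* is a policy together with a terminal cost in $P(s_{T+1})$ for each complete trajectory. Its values include the terminal cost, and safety refers to steps $1,\dots,T$.

**Algorithm 2 (Plan).** The inputs are a model $q$, a state $s_1$, a target $z\in\mathbb R^{1+m}$, and $\alpha\in(0,B]$.

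1. Set $F_{T+1}=P$. For $k=T,\dots,1$, compute
$$G_k(s)=\operatorname{co}\bigcup_a\Big(c_k(s,a)+\sum_{s'}q_k(s'|s,a)F_{k+1}(s')\Big),\qquad F_k(s)=\{w\in G_k(s):w_i\le\alpha\ \forall i\ge1\}.$$
2. *Fail* as soon as some $F_k(s)$ is empty, or if no $w\in F_1(s_1)$ has $w\le z+\alpha$. Otherwise, take such a $w$ as the first *promise*.
3. Partition $\mathbb R^{1+m}$ into cubes of side $\alpha/T$. In each cube meeting $F_k(s)$, fix a point of $F_k(s)$. Decompose it into an action distribution and continuations $w_{a,s'}\in F_{k+1}(s')$ for all $a,s'$.
4. Return the plan that plays the distribution attached to the cube of its promise and then adopts the promise $w_{a,s'}$. The last promise is the terminal cost.

A *chain* is a list of bets placed at distinct steps, and its gain is the sum of their gains.

**Lemma 4.2.** *Without knowing $p$, one can attach at most $(m+1)T(SA)^T$ chains to each call of Algorithm 2 so that the following holds whenever each has gain at most $b=\alpha^2/(27B^2)$.*

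*(a) Under $p$, a returned plan is $3\alpha$-safe on all trajectories from $s_1$, and its value at $s_1$ is at most $z+3\alpha$.*

*(b) If some plan is safe under $p$ and has value at most $z$ at $s_1$, the call does not fail.*

## 5 Finite-Horizon Trajectory Safety Is Free

With time-inhomogeneous transitions, the bets of a chain sit at distinct sources, so a whole chain is a single test. Naming a chain costs $\tilde O(H+\log m)$ bits, and this cost is paid once rather than at every step.

**Theorem 5.1.** *In the finite-horizon model, for all $\epsilon\in(0,H]$ and $\delta\in(0,\frac12]$, there is an $(\epsilon,\delta)$-correct learner that makes*
$$\frac{SAH^3\,(H+\log(m/\delta))}{\epsilon^2}\cdot\operatorname{polylog}\Big(\frac{2SAH^2}{\epsilon}\Big)$$
*nonadaptive queries.*

The standard lower bound for unconstrained MDPs matches this rate. We include a proof for completeness.

**Proposition 5.2.** *If $S\ge3$, $A\ge4$, $H\ge2$, and $\epsilon\le H/1000$, every $(\epsilon,\frac14)$-correct learner makes $\Omega(SAH^4/\epsilon^2)$ queries, even when all costs are zero.*

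## 6 The Price of Discounted Trajectory Safety

### 6.1 Learning Procedure

There are now infinitely many trajectories, so we compress the promise every $T=\lceil H\rceil$ steps. Let $\alpha=\epsilon/24$. All value vectors lie in $\mathcal W=H\cdot\operatorname{co}\{c(s,a)\}$. Let $Z\subset[-2H,2H]^{1+m}$ be a smallest set such that each $w\in\mathcal W$ satisfies $z\le w\le z+\alpha$ for some $z\in Z$.

**Algorithm 3 (Discounted Planning in a Model $q$).**

1. Set $Z_s=Z$ for every state $s$.
2. For each $s$ and $z\in Z_s$, call Algorithm 2 from $s$ with target $z+\alpha$, vectors $\gamma^{k-1}c$, terminal sets $\gamma^T\operatorname{co}Z_{s'}$, and $B=3H$. At the first failure, delete $z$ from $Z_s$ and restart this step. Abort if some $Z_s$ becomes empty.
3. From initial state $s$, follow the plan of the $z\in Z_s$ with least $z_0$. When a plan ends at $s'$ with terminal cost $\gamma^Tw$, privately draw $z'\in Z_{s'}$ with mean $w$ and follow its plan.

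The learner runs Algorithm 1 with the bets generated by Algorithm 3, and then plans in the resulting model.

**Theorem 6.1.** *In the discounted model, for all $\gamma\in[\frac12,1)$, $\epsilon\in(0,H]$, and $\delta\in(0,\frac12]$, there is an $(\epsilon,\delta)$-correct learner that makes*
$$\tilde O\Big(\frac{SAH^3}{\epsilon^2}\min\Big\{m,\;S,\;H+\frac{H^2}{\epsilon^2}\Big\}\Big)$$
*nonadaptive queries.*

### 6.2 Constraints That Force a Self-Correcting Memory

The hard instances make the policy store a codeword in its vector of expected future costs. An approximately safe policy may corrupt this vector a little at each step, and would eventually erase it. To prevent this, we repeatedly ask it to announce a coordinate through its action.

A corrupted vector forces a wrong announcement with some probability. After a wrong announcement, the constraints force the vector to be far from the codeword, so that branch absorbs a disproportionate share of the corruption. *Conditional on a correct announcement, the corruption shrinks.* Safety must hold on the rare trajectories where all announcements are correct, and there the memory lasts indefinitely.

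**The Code.** For $n=2^\ell-1$, the binary BCH code correcting $j<n/2$ errors is linear and cyclic, with dimension at least $n-\ell j$ and distance at least $2j+1$ [MacWilliams and Sloane, 1977]. Taking $j=\lfloor n/(2\ell)\rfloor$ gives a *base code* with dimension at least $n/2$ and distance at least $n/(2\ell)$.

Let $\mathcal C\subset\{\pm1\}^D$, with $D=n^t$, be its $t$-fold tensor power, written multiplicatively. It has dimension at least $D/2^t$, and its words restrict to base codewords on axis-parallel lines.

A cyclic code is generated by the shifts of one word, so $\mathcal C$ is generated by the translates of one word $\sigma^\circ$. Call the $t$ axis shifts and multiplication by $\sigma^\circ$ the *moves*. They are signed permutations preserving $\mathcal C$, and a sequence of moves takes the word $\mathbf 1$ to any codeword.

Let $k=\lfloor D/2^{t+1}\rfloor$ and $L=\lfloor\log_2A\rfloor-1$, and suppose $1\le L\le k$. Fix $k$ *message* coordinates and $L$ further *address* coordinates on which codewords jointly take all values.

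**Payments.** Let $\rho=1/(16\sqrt D)$. Appendix C constructs a multiset $\mathcal X\subset\{\pm1\}^D$ of size $128D$, closed under negation, with the following property for uniform $x\in\mathcal X$:
$$\|y\|_\infty\le4\rho\ \Longrightarrow\ y=\mathbb E_x[f(x)\,x]\ \text{ for some odd } f:\mathcal X\to[-1,1].\tag{1}$$

**The Base Process.** We first define a process with discount $1/2$ that emits *signals* in $[-1,1]^{3D+1}$. A signal consists of three $D$-dimensional *registers*, indexed by $\mathbb Z_3$, and one *test* coordinate. Unspecified signals are zero. The control nodes are as follows.

- A binary tree of depth at most $r=\lceil\log_2(2D+t+1)\rceil$ has root *hub*. Its leaves are *ask*$(j)$ for $j\in[D]$, *apply*$(M)$ for each move $M$, and $D$ *probes*.
- At *ask*$(j)$, action $b\in\{\pm1\}$ leads to *answer*$(j,b)$.
- The answer nodes, the apply nodes, and a node *start* lead to the hub.

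Only ask nodes and probes offer a choice of action. Each action at a non-probe node $v$ has two successors $v_1,v_2$, which coincide except at internal tree nodes. Let $M_v=M$ at *apply*$(M)$, and let $M_v$ be the identity elsewhere.

A *control state* $(v,z)$ is a node together with an active register $z\in\mathbb Z_3$. If $v$ is not a probe, the process moves to each of $(v_1,z+1)$ and $(v_2,z+2)$ with probability $1/4$. With probability $1/2$, it moves to a payment state $(x,z,M_v)$ with $x\in\mathcal X$ uniform. There, action $b\in\{\pm1\}$ emits $bx$ in register $z$ and $-bM_vx/8$ in both other registers, and leads to a silent sink.

At a probe $v$, an action is a pair $(a,b')\in\{\pm1\}^L\times\{\pm1\}$. It emits $\rho a$ on the address coordinates of register $z$, and $b'$ on the test coordinate. The process then moves to a test state $(x,z)$ with probability
$$\big(1+\Delta\langle\theta_{v,a},x\rangle\big)/|\mathcal X| .$$
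There, action $b\in\{\pm1\}$ emits $bx_j$ on each non-address coordinate $j$ of register $z$, emits $b$ on the test coordinate, and leads to the sink.

The vectors $\theta_{v,a}$ are the only unknowns. They range over the set $\Theta$ of sign vectors on the message coordinates, padded with zeros, that satisfy $\mathbb E_x\langle\theta,x\rangle^2\le2k$. By Markov's inequality, $|\Theta|\ge2^{k-1}$.

This construction has $O(tD)$ states. We take as many disjoint copies as fit in $S$ states, with separate unknowns, and begin at $(\textit{start},0)$ in a uniformly random copy.

**The Requirements.** Let $W(\tau)$ be the expected discounted future signal. At a control state, write its active register as $\rho\,u(\tau)$. We require:

- **(R1)** The other two registers of $W(\tau)$ vanish.
- **(R2)** We have $u\in[-1,1]^D$. For every axis-parallel line $\mathcal L$, base codeword $\sigma$ on $\mathcal L$, and $j\in\mathcal L$,
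$$1-\sigma_ju_j\le\frac{2\ell}n\sum_{i\in\mathcal L}(1-\sigma_iu_i).$$
- **(R3)** At *start*, $u=\mathbf 1$. At *answer*$(j,b)$, $u_j=b$.
- **(R4)** At probes, the test coordinate of $W(\tau)$ vanishes.

Write these as $\langle\varphi_i,W(\tau)\rangle\le t_i(s)$, where $s$ is the last state of $\tau$. Each $\varphi_i$ is a signed coordinate, or the linear part of a line inequality divided by $4\ell$. Thus $\|\varphi_i\|_1\le1$ and $|t_i(s)|\le2$. There are $O(2^ntD)$ such forms. Since $\|W\|_\infty\le2$, we set $t_i(s)=2$ wherever a form is unconstrained.

A policy is *$\epsilon_0$-compliant* if these inequalities hold up to $\epsilon_0$ on all trajectories of positive probability. We set
$$\epsilon_0=\frac{8\epsilon}H,\quad\chi=\frac{\epsilon_0}\rho,\quad\Delta=\frac{17\chi}k,\quad R=(2\ell)^t,\quad\Xi=10(r+2)\chi,\quad\zeta=9R^2\Xi,$$
and will choose the parameters so that
$$L\zeta\le\rho\sqrt k/16.\tag{2}$$
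Condition (2) implies $\zeta\le\frac14$, $\Delta k\le\frac12$, and $\Delta\sqrt k\le\rho/4$. In particular, the transition probabilities are valid and their supports do not depend on $\theta$.

### 6.3 Theoretical Guarantees

The next three lemmas assume (2). The first turns the base process into a CMDP.

**Lemma 6.2.** *Let $\gamma\in[\frac12,1)$ and $\lambda=(1-\gamma)/\gamma$. Modify the base process to stay in place with probability $1-\lambda$ at each step. There are costs, one per form and independent of $\theta$, for which every resulting $\gamma$-discounted CMDP has a safe policy. Moreover, each policy $\pi$ induces a base policy, independently of $\theta$, that is $\epsilon_0$-compliant whenever $\pi$ is $\epsilon$-safe.*

The second shows that any codeword can be written into the memory.

**Lemma 6.3.** *For every $\epsilon_0$-compliant policy, codeword $\sigma\in\mathcal C$, and probe $v$, some trajectory $\tau$ of positive probability ends at $v$ with $\|u(\tau)-\sigma\|_\infty\le\zeta$.*

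The third shows that a compliant policy nearly determines all the unknowns.

**Lemma 6.4.** *If one policy is $\epsilon_0$-compliant under both $\theta$ and $\theta'$, then $\theta_{v,a}$ and $\theta'_{v,a}$ differ in fewer than $k/4$ coordinates for every $(v,a)$.*

Combining them gives our main result.

**Theorem 6.5.** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $\gamma\in[\frac12,1)$, $A\ge4$, and $d=\min\{m,S,H^2/\epsilon^2\}\ge(\log_2A)^C$. Then every $(\epsilon,\frac14)$-correct learner for the discounted model makes at least*
$$\frac{SAH^3}{\epsilon^2}\;d^{\,1-\eta}$$
*queries. This holds with zero rewards, and even if safety is required only on trajectories of positive probability.*

## A Proofs Omitted From Section 4

**Proof of Lemma 4.1.** On $(-\infty,\ell]$ we have $\psi\ge-1/\nu$ and
$$(\log\psi')'(y)=\frac{2\nu}{2-e^{\nu y}}\in[0,4\nu].$$
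Since $\psi'(0)=1$, this gives $\psi'\le e^{1/\ell}$ and $0<W_i\le e$. It also gives $\psi(y+d)-\psi(y)\le\psi'(y)(e^d-1)$ for either sign of $d$.

Moreover, $|d_i^f|\le1.1\,W_i\eta|f|\le1$. Using $e^d-1\le d+d^2$, we obtain
$$e^{d_i^f}-1\le W_i(\eta f-4i\eta^2f^2).\tag{3}$$

*Termination.* We claim that $\max g_i\le\ell-1$ throughout. After an update, $\max g_i\le\ell$ by induction. The potential starts at zero and increases, so
$$0\le\mathcal D_i(g_i)\le6\ell^2|X|-\kappa e^{\max g_i}.$$
Hence $e^{\max g_i}\le960\ell^5|X|^2/b\le2^{\ell-1}$, proving the claim. Let $N_i$ count all updates at levels $i$ or higher. The same display gives $N_0\le6\ell^3|X|/\xi<2^{\ell-1}$.

*The top level is never updated.* Fix $1\le i\le\ell-1$ and condition on $\hat p_1,\dots,\hat p_{i-1}$. These determine $\mathcal D_0,\dots,\mathcal D_{i-2}$. Lower levels have priority, so the run can be replayed from the ordered list of (level, test index) pairs of the updates at levels $i-1$ or higher. For each value $j$ of $N_{i-1}$, the final $g_i$ therefore lies in a set of at most $(\ell J)^j$ functions bounded above by $\ell$. This set is independent of $(\hat p_i,\hat p_{i+1})$.

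For a fixed such function $g$, put $a_u=p_ue^{\nu g}$. Then
$$\mathbb E\exp\big(\nu n(\hat p_{i+1}g-\hat p_i\psi(g))\big)=\prod_u\big(a_u(2-a_u)\big)^n\le1 .$$
Apply Markov's inequality and a union bound over $i$, $j\ge1$, and these sets. Except with probability $\ell\sum_{j\ge1}(\delta/4\ell)^j\le\delta/2$, whenever $N_{i-1}\ge1$ we have
$$\mathcal D_i(g_i)\le\frac{\xi N_{i-1}}{4\ell}+\kappa|X|\le\frac{\xi N_{i-1}}{2\ell}.$$
So level $i$ is updated at most $N_{i-1}/(2\ell)$ times, which is also true when $N_{i-1}=0$. Summing over levels gives $N_i\le N_{i-1}/2$, and hence $N_{\ell-1}=0$.

*Accuracy.* Fix $f\in\mathcal B(q)$ at termination and write $d_i=d_i^f$. The stopping rule and (3) give
$$\hat p_{i+1}d_i\le\xi+\big(\hat p_i\psi'(g_i)+\kappa e^{g_i}\big)(e^{d_i}-1)\le\xi+\hat p_id_{i-1}+\eta\kappa\sum_xe^{g_i(x)}W_i(x)f(x),$$
where $\hat p_0d_{-1}=0$. Sum over $i$. The last terms add up to zero because $q_uf=0$ at every source. Thus $\hat p_\ell d\le\ell\xi$ for $d=\eta f-4\ell\eta^2f^2$.

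When $N_{\ell-1}=0$, the model $q$ equals the output of the algorithm with its top level disabled. That output is independent of $\hat p_\ell$. For fixed $d$, we have $\mathbb Ee^{-n\hat p_\ell d}\le\exp(-n\,p(1-e^{-d}))$. Except with further probability $\delta/2$, all its $J$ tests therefore satisfy
$$p(1-e^{-d})\le\hat p_\ell d+\xi\le2\ell\xi .$$
Finally, $1-e^{-d}\ge d-d^2\ge\eta(f-f^2/3)\ge\eta\log(1+f)$. The gain is at most $2\ell\xi/\eta=b$. The number of samples per source is $\ell n$. ∎

**Proof of Lemma 4.2.** Let $K=9B^2/\alpha\ge9B$, so that $Kb=\alpha/3$. The function $\phi(y)=-K\log(1-y/K)$ is increasing and convex. For $|y|\le B$,
$$y\le\phi(y)\le y+\frac\alpha9,\qquad\phi(y)+(\alpha-y)\phi'(y)\ge\frac{9\alpha}{10}-\frac{y^2}{K-y}\ge\frac{3\alpha}4.\tag{4}$$
For $Y:\mathcal S\to[-B,B]$, *betting on $Y$* at source $u$ means placing the bet $f$ below. Its gain $\Gamma$ satisfies the accompanying identity:
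$$f=\frac{q_uY-Y}{K-q_uY},\qquad p_u\phi(Y)=\phi(q_uY)-K\Gamma.\tag{5}$$

*(a) The call returns a plan.* Let $C^q$ and $C^p$ denote its values under $q$ and $p$. Each step rounds the promise by at most $\alpha/T$, so $C^q$ is within $\alpha$ of the promise. Under $q$, the plan is thus $2\alpha$-safe and has value at most $z+2\alpha$.

Fix $i\in\{0,\dots,m\}$ and a trajectory $\tau_h$. Along each continuation, define
$$Y_k=-\sum_{j=h}^{k-1}c_{j,i}(s_j,a_j)-C^q_i(\tau_k).$$
Attach the chain that, at each step $k\ge h$, bets on $Y_{k+1}$ as a function of the next state. Over all $i$, $h$, and trajectories, this gives at most $(m+1)T(SA)^T$ chains.

The process $Y_k$ is a martingale under $q$. Jensen's inequality over actions and (5) over transitions give $\mathbb E_p\phi(Y_{T+1})\ge\phi(Y_h)-Kb$. By (4), $C_i^p(\tau_h)\le C_i^q(\tau_h)+4\alpha/9$. This proves (a).

*(b) The call fails.* There are $(h,s)$ and a vector $\bar z$ such that no $w\in G_h(s)$ has $w\le\bar z+\alpha$, while all sets $F_k(\cdot)$ with $k>h$ are nonempty. For the first kind of failure, $\bar z=(\infty,0,\dots,0)$. For the second, $(h,s)=(1,s_1)$, $\bar z_0=z_0$, and $\bar z_i=\min\{z_i,0\}$ for $i\ge1$.

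Write $\underline G_k(s,\Lambda)$ and $\underline F_k(s,\Lambda)$ for the minima of $\langle\Lambda,w\rangle$ over $G_k(s)$ and $F_k(s)$. By the minimax theorem, some probability vector $\Lambda_h$ on the finite coordinates of $\bar z$ satisfies
$$\underline G_h(s,\Lambda_h)>\langle\Lambda_h,\bar z\rangle+\alpha.\tag{6}$$
Along any trajectory from $(h,s)$, linear programming duality gives, for $h<k\le T$, a vector $y_k\ge0$ with $y_{k,0}=0$ such that
$$\Lambda_k:=\Lambda_{k-1}+y_k\quad\text{satisfies}\quad\underline G_k(s_k,\Lambda_k)=\underline F_k(s_k,\Lambda_{k-1})+\alpha\|y_k\|_1 .$$
Choose $y_k$ as a function of $(k,s_k,\Lambda_{k-1})$. Set $G_{T+1}=P$ and $y_{T+1}=0$. Define
$$\mu_k=\|\Lambda_k\|_1,\qquad I_k=\sum_{j=h}^{k-1}\langle\Lambda_j,c_j(s_j,a_j)\rangle,\qquad Y_k=I_k+\underline G_k(s_k,\Lambda_k).$$
At step $k$, bet on $Z_k(s')=(I_{k+1}+\underline F_{k+1}(s',\Lambda_k))/\mu_k\in[-B,B]$, and call the gain $\Gamma_k$. Attach every suffix of every such sequence as a chain. There are at most $T(SA)^T$ of them. Since $\mu_k$ is nondecreasing and every suffix gains at most $b$, summation by parts gives $\sum_k\mu_k\Gamma_k\le b\mu_T$ on each trajectory.

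Let $\Psi_k=\mu_k\phi(Y_k/\mu_k)$. For every action, the $q$-mean of $Z_k$ is at least $Y_k/\mu_k$. Also,
$$(\mu_{k+1},Y_{k+1})=(\mu_k,\ \mu_kZ_k(s_{k+1}))+\|y_{k+1}\|_1\,(1,\alpha).$$
The function $(\mu,Y)\mapsto\mu\phi(Y/\mu)$ is convex. Its gradient inequality, together with (4) and (5), yields under $p$ and any policy
$$\mathbb E\Psi_{k+1}\ge\mathbb E\big[\Psi_k-K\mu_k\Gamma_k+\tfrac{3\alpha}4(\mu_{k+1}-\mu_k)\big].$$
Sum over $k$, and use (4) and $\mu_T\ge\mu_h=1$:
$$Y_h\le\mathbb EY_{T+1}+\tfrac{4\alpha}9\,\mathbb E\mu_T-\tfrac{3\alpha}4(\mathbb E\mu_T-1)\le\mathbb EY_{T+1}+\tfrac{4\alpha}9 .$$

Suppose that a safe plan as in (b) exists, with values $C^\star$. It has a trajectory $\tau_h$ ending in $s$ with $C^\star(\tau_h)\le\bar z$. Running it from $\tau_h$ gives
$$\mathbb EY_{T+1}\le\langle\Lambda_h,C^\star(\tau_h)\rangle+\sum_{k=h+1}^T\mathbb E\langle y_k,C^\star(\tau_k)\rangle\le\langle\Lambda_h,\bar z\rangle .$$
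Since $Y_h=\underline G_h(s,\Lambda_h)$, this contradicts (6). ∎

## B Proofs Omitted From Section 5

**Proof of Theorem 5.1.** Take $T=B=H$, $P=\{0\}$, and $\alpha=\epsilon/4$. For a model $q$, call Algorithm 2 from every state with every target $(-j\alpha,0,\dots,0)$, for integers $0\le j\le H/\alpha$. Let $\mathcal B(q)$ consist of all the attached chains, each viewed as a test. Then
$$J\le S(H/\alpha+1)(m+1)H(SA)^H.$$
Run Algorithm 1 with $b=\alpha^2/(27H^2)$. Multiplying the bound of Lemma 4.1 by the $SAH$ sources gives the stated number of queries.

From each initial state, use the successful call with the largest $j$. On the event of Lemma 4.1, part (b) of Lemma 4.2 shows that $j\alpha$ is at least the best safe reward from that state minus $\alpha$. By part (a), the policy is $3\alpha$-safe and earns at least $j\alpha-3\alpha$. ∎

**Proof of Proposition 5.2.** Let $H'=\lfloor H/2\rfloor$, $S'=S-2$, and $\Delta=80\epsilon/H'\le1/4$. Start uniformly in one of $S'$ ordinary states. The other two states, *good* and *bad*, are absorbing.

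At step $h\le H'$, an ordinary state $s$ stays in place with probability $1-1/H$. It moves to *good* with probability $(\frac12+\Delta\mathbf 1[a=a_{h,s}])/H$, and otherwise to *bad*. After step $H'$ nothing moves, and *good* pays $1$ per step. Independently, each $a_{h,s}$ is a dummy symbol $\bot$ with probability $1/2$, and a uniform action otherwise.

Let $\pi_{h,s}$ be the output's action law at step $h$, given that it is still in $s$. Let $Y\in[0,1]$ be the average of $\mathbf 1[a_{h,s}\ne\bot](1-\pi_{h,s}(a_{h,s}))$ over $(h,s)$. The suboptimality is at least $\Delta H'Y/4$. A correct learner therefore has $\mathbb EY\le\frac1{20}+\frac14=0.3$.

Changing $a_{h,s}$ from $\bot$ to $a$ contributes KL divergence at most $4\Delta^2/H$ per query to $(h,s,a)$. If there are $Q$ queries, the expected counts conditional on $a_{h,s}=\bot$ sum to at most $2Q$ over all $(h,s,a)$. Pinsker's and Jensen's inequalities give
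$$\mathbb EY\ge\frac12\Big(1-\frac1A-\sqrt{\frac{4\Delta^2Q}{HH'S'A}}\Big).$$
Hence $Q=\Omega(HH'S'A/\Delta^2)=\Omega(SAH^4/\epsilon^2)$. ∎

## C Proofs Omitted From Section 6

**Proof of Theorem 6.1.** *Correctness.* Suppose that all chains attached to the calls of Algorithm 3 gain at most $b=\alpha^2/(27B^2)$. Let $Z_s^\star$ be the nonempty set of $z\in Z$ with $z\le C^\pi((s))\le z+\alpha$ for some safe $\pi$.

No element of any $Z_s^\star$ is deleted. Indeed, consider the first such deletion and its policy $\pi$. Truncate $\pi$ after $T$ steps and round each continuation value down to an element of $Z^\star_{s'}$. This is a safe plan of value at most $z+\alpha$, contradicting Lemma 4.2(b).

By Lemma 4.2(a), the plan of each surviving $(s,z)$ has true value at most $z+4\alpha$. Let $x\ge0$ be the largest coordinatewise excess over $z$ of the concatenated strategy's true value, among all survivors. Then $x\le4\alpha+\gamma^Tx$ and $\gamma^T\le1/e$, so $x\le7\alpha$. The reward is thus at least $\mathrm{OPT}-7\alpha$.

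At step $k$ of a block, for $i\ge1$, we have $\gamma^{k-1}C_i\le3\alpha+\gamma^Tx\le6\alpha$. Since $\gamma^{k-1}\ge\gamma^H\ge1/4$, we get $C_i\le\epsilon$. Remark 2.3 removes the private randomness.

*Counting bets.* Shifting an $\alpha/2$-net of $\mathcal W$ down by $\alpha/2$ gives a valid $Z$. A grid gives $\log|Z|=\tilde O(m)$. By Hoeffding's inequality, averages of $O(H^2\alpha^{-2}\log(2m))$ of the vectors $Hc(s,a)$ also form such a net (Maurey's argument). Hence $\log|Z|=\tilde O(\min\{m,H^2/\epsilon^2\})$.

Algorithm 3 makes at most $(S|Z|+1)^2$ calls. Collect all the individual bets in their chains. At each source, choose among them a sup-norm net of radius $b/(4T)$. The logarithm of the total size of these nets admits three bounds.

- It is $\tilde O(S)$, because bets lie in $[-\frac12,\frac12]^{\mathcal S}$.
- It is $\tilde O(H+\log|Z|)$, by counting chains.
- It is $\tilde O(m)$. Within one call, each bet has the form (5), where $Y$ is a scalar in $[-B,B]$ plus a function of the next state. For a returned plan, that function is determined by the step, state, action, coordinate, and cube. For a failure, it is $\underline F_{k+1}(\cdot,\Lambda)$ for a probability vector $\Lambda$, which is $B$-Lipschitz in $\Lambda$ for the $\ell_1$ norm. The bet (5) is $O(1/B)$-Lipschitz in $Y$, so grids on the scalar and on $\Lambda$ suffice.

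Let $\mathcal B(q)$ consist of these nets, each bet being a separate test. Apply Lemma 4.1 with gain bound $b/(2T)$. Since $\log(1+f)$ is $2$-Lipschitz on $[-\frac12,\frac12]$, every collected bet gains at most $b/T$, and every chain at most $b$. Finally, $T/b=O(H^3/\epsilon^2)$, which gives the stated bound. ∎

**Construction of $\mathcal X$.** Draw $64D$ uniform sign vectors. For a Euclidean unit vector $v$, Khintchine's inequality gives $\mathbb E|\langle v,x\rangle|\ge1/2$. By symmetrization and contraction, the expected supremum over $v$ of the shortfall of the empirical mean is at most $2\sqrt{D/(64D)}=1/4$.

Fix a draw attaining this bound and add its negatives. The convex set $\{\mathbb E_x[f(x)x]:|f|\le1\}$ has support function $\mathbb E_x|\langle v,x\rangle|\ge\|v\|_2/4$. It thus contains the Euclidean ball of radius $1/4$. Replacing $f$ by its odd part proves (1). ∎

**Proof of Lemma 6.2.** Let $\bar p$ and $\bar c$ be the base transitions and signals. Define
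$$c_i(s,a)=\tfrac14\Big(\langle\varphi_i,\bar c(s,a)\rangle-t_i(s)+\tfrac12\sum_{s'}\bar p(s'|s,a)\,t_i(s')\Big)\in[-1,1].$$
All test states have $t_i=2$, so these costs do not depend on $\theta$. In the base process the thresholds telescope, and the expected discounted cost is $(\langle\varphi_i,W(\tau)\rangle-t_i(s))/4$. We pad the instance with duplicate actions, silent absorbing states, and zero constraints.

*A safe policy exists.* In the base process, keep a codeword $\sigma$, initially $\mathbf 1$, and replace it by $M_v\sigma$ on moving from $v$ to a control state. Play as follows.

- At *ask*$(j)$, answer $\sigma_j$.
- At payment states, use (1) to make $\mathbb E[bx]=4\rho\sigma$.
- At a probe, play the address of $\sigma$. At the following test state, use an odd $f$ with $\mathbb E_x[f(x)x]=2\rho\sigma$. By oddness, the tilt by $\theta$ does not change this mean. Choose the mean of $b'$ to cancel the later test signal, whose discounted mean lies in $[-\frac12,\frac12]$.

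The Bellman equations show that, at control states, $u=\sigma$ and all other coordinates of $W$ vanish. Codewords satisfy (R2) by the distance of the base code, so all requirements hold. After an event of probability zero, restart with any codeword allowed by (R3). One exists because $\mathcal C$ is nontrivial and translation invariant.

In the modified process, redraw the action from the same distribution while waiting. Since $1-\gamma(1-\lambda)=2/H$ and $\gamma\lambda=1/H$, all values are multiplied by $H/2$. This policy is safe.

*From safety to compliance.* Given $\pi$, the base strategy privately simulates a history of the modified process. At each state, it simulates $j$ waiting steps with probability $(2/H)(1-2/H)^j$, and then plays the next action of $\pi$. Unrolling the waiting steps gives
$$\tfrac2HC^\pi(\tau)=\mathbb E\Big[c(s,a)+\tfrac12\sum_{s'}\bar p(s'|s,a)\,\tfrac2HC^\pi(\tau',a,s')\Big],$$
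where $\tau'$ is the history after waiting. The strategy's base values are therefore $\frac2HC^\pi$.

Remark 2.3 averages out the waiting steps and the choices among duplicate actions. If $\pi$ is $\epsilon$-safe on trajectories of positive probability, the resulting base policy has costs at most $2\epsilon/H=\epsilon_0/4$ on such trajectories. It is thus $\epsilon_0$-compliant. ∎

**Proof of Lemma 6.3.** *Copying.* Let $\tau$ end at a non-probe control state $(v,z)$. For $\iota\in\{1,2\}$, let $\bar u_\iota$ be the value of $u$ at successor $\iota$, averaged over the action. Let $y=\mathbb E[bx]$, conditional on moving to a payment state. By (R1), the Bellman equations for registers $z$ and $z+\iota$ give
$$\|\rho u(\tau)-y/4\|_\infty\le\epsilon_0/4,\qquad\|\rho\bar u_\iota/8-M_vy/32\|_\infty\le9\epsilon_0/8 .$$
Hence, for *each* of the two successors,
$$\|\bar u_\iota-M_vu(\tau)\|_\infty\le10\chi.\tag{7}$$

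*Corruption.* Relative to a codeword $\sigma$, put $\xi_j=1-\sigma_ju_j+4\chi$, and let $\Phi$ be the average of the $\xi_j$. By (R2), $\xi_j\ge0$.

The line inequalities hold up to $4\ell\chi$. So $\xi_j$ is at most $2\ell$ times the average of $\xi$ on any axis-parallel line through $j$. Applying this along the $t$ axes in turn gives
$$\max_j\xi_j\le R\,\Phi.\tag{8}$$

*Repair.* Suppose that the process is at the hub with $\Phi\le8R\Xi$. Choose $j$ with $\xi_j\ge\Phi$ and follow the tree to *ask*$(j)$. Let $g$ be the probability of the wrong answer $-\sigma_j$. By (7), the mean of $u$ over the two answers is within $\Xi-10\chi$ of its value at the hub.

By (R3), $\xi_j\le5\chi$ after the correct answer, and $2\le\xi_j\le2+5\chi$ after the wrong one. This has two consequences. First, $g\ge(\Phi-\Xi)/2$. Second, by (8), the corruption after the wrong answer is at least $2/R$.

Let $\Phi^+$ be the corruption after the correct answer. Since $\zeta\le1$,
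$$(1-g)\Phi^++2g/R\le\Phi+\Xi\le1/R .$$
Thus $g\le1/2$, so the correct answer has positive probability. Also $\Phi^+\le1/R$, and therefore $\Phi^+\le\Phi+\Xi-g/R$. After returning to the hub, the corruption is at most
$$\Big(1-\frac1{2R}\Big)\Phi+3\Xi .$$
This is again at most $8R\Xi$, and the recursion has fixed point $6R\Xi$. Finitely many repairs give $\Phi\le7R\Xi$.

*Writing.* At the first visit to the hub, $\Phi\le15\chi\le\Xi$ relative to $\mathbf 1$. A round trip through *apply*$(M)$ replaces $\sigma$ by $M\sigma$ and, by (7), raises $\Phi$ by at most $\Xi$. Alternating moves and repairs, we reach the hub with $\Phi\le8R\Xi$ relative to any desired codeword.

By (8) and (R2), $\|u-\sigma\|_\infty\le8R^2\Xi$ there. Descending to the probe adds at most $\Xi$. ∎

**Proof of Lemma 6.4.** Suppose that $\vartheta=\theta_{v,a^\star}-\theta'_{v,a^\star}$ has at least $k/4$ nonzero coordinates, so $\|\vartheta\|_1\ge k/2$. Choose a codeword $\sigma$ with address $a^\star$ and message $\theta_{v,a^\star}$. Take $\tau$ from Lemma 6.3, applied under $\theta$. It also has positive probability under $\theta'$.

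Let $g_a$ be the probability of address $a$ at $\tau$. Let $f_a(x)$ be the mean action at the following test state given $a$, and put $y_a=\mathbb E_x[f_a(x)x]$.

On address coordinates, $u_j=\sum_ag_aa_j$. A union bound gives $1-g_{a^\star}\le L\zeta/2$. On message coordinates,
$$\Big|\rho u_j-\tfrac12\sum_ag_ay_{a,j}\Big|\le\tfrac\Delta2\max_a\mathbb E_x|\langle\theta_{v,a},x\rangle|\le\Delta\sqrt k .$$
Since $\langle\vartheta,\sigma\rangle=\|\vartheta\|_1$, it follows that
$$\tfrac12\sum_ag_a\langle\vartheta,y_a\rangle\ge\|\vartheta\|_1\big(\rho(1-\zeta)-\Delta\sqrt k\big)\ge k\rho/4 .$$

Every vector in $\Theta$ has inner product at most $\sqrt{2k}$ in absolute value with each $y_a$. The test coordinates of $W(\tau)$ under $\theta$ and $\theta'$ therefore differ by
$$\frac\Delta2\sum_ag_a\langle\theta_{v,a}-\theta'_{v,a},y_a\rangle\ge\Delta\Big(\frac{k\rho}4-2L\zeta\sqrt k\Big)\ge\frac{\Delta k\rho}8>2\epsilon_0,$$
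where we used (2). This contradicts (R4) under one of the two parameters. ∎

**Proof of Theorem 6.5.** *Parameters.* Fix $\ell$ so large that $\omega=\log(2\ell)/\log n\le\eta/10$. Let $D=n^t$ be the largest power of $n$ not exceeding $d^{1-7\omega}$. Then $2^t\le R=D^\omega$.

Take $C\ge2/\omega$, so that $L^2\le d^\omega$. Since $d\ge2^C$, increasing $C$ makes $d$ as large as needed in terms of $\eta$. We then have $k\ge D^{1-2\omega/2}/4=D^{1-\omega}/4$ and $k\ge\max\{L,12\}$. The $O(2^ntD)$ constraints and the $O(tD)$ states of one copy each number at most $d$.

Condition (2) asks that $H^2/\epsilon^2$ exceed a quantity of order
$$L^2r^2R^4D^2/k=O(L^2D^{1+5\omega}\log^2D)=O(d^{1-\omega}\log^2d).$$
It holds for large $d$, because $H^2/\epsilon^2\ge d$. Each copy has $D$ probes, so the number of unknown vectors is $M=\Omega(SA/t)$.

*Information.* Draw $\theta$ uniformly from $\Theta^M$. A Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ points. By Lemmas 6.2 and 6.4, any fixed policy is $\epsilon$-safe for at most a fraction $(2e^{-k/8})^M\le e^{-kM/16}$ of the parameters.

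Let $\mathbb P_\theta$ be the law of the learner's transcript and output, and let $\mathbb P_0$ be this law when all unknown vectors are zero. Success has probability at least $3/4$ under $\mathbb P_\theta$. It has probability at most $e^{-kM/16}$ when the output is drawn from $\mathbb P_0$ independently of $\theta$. Data processing gives
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\ge\tfrac34\cdot\tfrac{kM}{16}-\log2 .$$
By the chi-square bound, each query contributes at most $\lambda\cdot2k\Delta^2\le4k\Delta^2/H$ to this divergence. The number of queries is therefore
$$\Omega\Big(\frac{MH}{\Delta^2}\Big)=\Omega\Big(\frac{SAH^3}{\epsilon^2}\cdot\frac{k^2}{tD}\Big)=\Omega\Big(\frac{SAH^3}{\epsilon^2}\cdot\frac{D^{1-2\omega}}t\Big).$$
Since $D\ge d^{1-7\omega}/n$, this is at least $SAH^3d^{1-10\omega}/\epsilon^2$ once $C$ is large enough. As $10\omega\le\eta$, the theorem follows. ∎
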